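\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Prior-Free Basins of Attraction for Mixed-Noise Learning:\\ A Threshold at Dimension Two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which initial guesses lead the population Expectation-Maximization (EM) algorithm to the true parameters of a mixed additive and multiplicative Gaussian noise model, whatever the prior and the forward operator are. If only the additive variance is unknown, every underestimate works if and only if the measurement dimension $n$ is at most two. The reason is a new inequality for the heat equation: in dimensions one and two, the relative entropy between the solution at a later and at an earlier time is star-convex in the earlier time. In every dimension, the additive variance has a two-sided basin of attraction that does not depend on the prior, and the relative width of any such basin is $O(n^{-1/2})$. If the multiplicative variance is unknown as well, no such basin exists, even for $n=1$.
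\end{abstract}

\section{Introduction}

In a Bayesian inverse problem with mixed noise, an unknown $X\in\R^d$ with prior $P_X$ is observed through a forward operator $F\colon\R^d\to\R^n$ as
\[
Y_\theta=F(X)+\eta_\theta,\qquad
\eta_\theta\mid X=x\ \sim\ \mathcal N\big(0,\,a^2\Id+b^2\operatorname{diag}(F(x)^2)\big).
\]
The parameter $\theta=(a^2,b^2)$ has to be learned from measurements generated under some $\theta^*$. Extending DeepGEM \cite{deepgem}, Hagemann et al.\ do this with the EM algorithm \cite{DLR}. Their E-step uses conditional normalizing flows in \cite{H24} and flow matching in \cite{H25}.

The analysis in \cite{H25} follows Balakrishnan, Wainwright and Yu \cite{BWY}. It gives conditions for convergence from a ball around $\theta^*$ whose radius is unspecified and may depend on $P_X$ and $F$. For mixed noise, it verifies a weakened form of these conditions that does not imply convergence. However, a generative E-step is used precisely when $P_X$ is available only through samples, and then a radius that depends on $P_X$ cannot be evaluated. This suggests the following question.

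\begin{center}
\emph{Which initial guesses lead to $\theta^*$ for every prior and every forward operator?}
\end{center}

Write $s=a^2$, and $s^*$ for its true value. Working in the population limit, we show the following.
\begin{itemize}
\item Let $b\ge0$ be known and $n\le2$. Then gradient EM converges linearly from \emph{every} $s_0\in(0,s^*]$, provided only that $F(X)$ has a second moment. The same holds for any $n$ if $F(X)$ consists of independent blocks of size at most two (Theorem~\ref{thm:conv}).
\item The threshold is \emph{sharp}. For every $n\ge3$ and $b\ge0$, there is a prior for which the iteration, started low enough, collapses to $s=0$ (Theorem~\ref{thm:add}).
\item For known $b$ and every $n$, all initial guesses with $1-2/n\le s_0/s^*\le1+c/n^3$ work, where $c>0$ is an absolute constant. For large $n$, neither margin can be replaced by $45/\sqrt n$ (Theorems~\ref{thm:conv} and~\ref{thm:add}).
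\item If $b$ is learned too, there is \emph{no prior-free basin}. Already for $n=1$, the likelihood can have any number of spurious local maxima arbitrarily close to $\theta^*$ (Theorem~\ref{thm:mult}).
\end{itemize}
The first statement rests on an inequality of independent interest (Theorem~\ref{thm:star}). Let $\nu$ be a probability measure on $\R$ or $\R^2$ with finite second moment, and let $p_s$ be the density of $\nu*\mathcal N(0,s\Id)$. Then
\begin{equation}\label{eq:intro}
s\longmapsto \frac{\KL(p_{s^*}\,\|\,p_s)}{s^*-s}\quad\text{is decreasing on }(0,s^*).
\end{equation}
For $n\ge3$, not even the numerator need be decreasing.

Global convergence of EM has mostly been studied for finite Gaussian mixtures with unknown components. See \cite{XHM,DTZ,univ} for positive results and \cite{Jin} for spurious maxima. Here the mixing law is known but arbitrary, and the noise is unknown. The likelihood of the additive noise level also appears in blind denoising. Kadkhodaie et al.\ \cite{Kad} point out that its logarithm need not be concave. They and Shen \cite{Shen} obtain single-sample guarantees under structural assumptions, namely low intrinsic dimension or strong log-concavity. We make no such assumption. Work on entropy along the heat flow treats one solution at one time \cite{Stam,Villani,WJ,Zou}, or two solutions at a common time \cite{KO}. We are not aware of an earlier result like \eqref{eq:intro}, which compares one solution at two times.

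\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\phi_s$ for the density of $\mathcal N(0,s\Id)$ and $\mathcal W_2$ for the Wasserstein-2 distance. Integrals without a specified variable are over $y\in\R^n$, and $\KL(p\,\|\,q)=\int p\log(p/q)$. The density $p_{Y_\theta}$ of $Y_\theta$ depends on $P_X$ and $F$ only through the law of the \emph{signal} $Z=F(X)$.

\subsection*{Outline}
Section~\ref{sec:back} relates the EM iteration to the heat flow. Section~\ref{sec:conv} contains the convergence theorem and the two inequalities behind it. The counterexamples are constructed in Section~\ref{sec:counter}.

\section{Background}\label{sec:back}

\subsection{EM Algorithm}
The population gradient EM iteration of \cite{BWY,H25} is
\[
\theta_{k+1}=\theta_k+\tau_k\,\E_{y\sim p_{Y_{\theta^*}}}\E_{x\sim P_{X|Y_{\theta_k}=y}}
\Big[\nabla_\theta\log p_{Y_\theta|X=x}(y)\big|_{\theta=\theta_k}\Big].
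\]
By Bayes' formula, the inner expectation is the gradient of $\log p_{Y_\theta}(y)$ at $\theta_k$. The iteration is therefore gradient descent on
\[
\mathcal K(\theta)\coloneqq\KL(p_{Y_{\theta^*}}\,\|\,p_{Y_\theta}).
\]
Until Section~\ref{sec:mult}, the value $b\ge0$ is known and only $s=a^2$ is updated. Let $\nu$ be the law of the vector $W$ with entries $W_i=Z_i(1+bG_i)$, where $G$ is standard Gaussian and independent of $Z$. The measurement $Y_s$ is $W$ plus independent $\mathcal N(0,s\Id)$ noise, so it has density $p_s=\nu*\phi_s$. With $K(s)\coloneqq\KL(p_{s^*}\,\|\,p_s)$, we study
\begin{equation}\label{eq:iter}
s_{k+1}=s_k-\tau_kK'(s_k),\qquad 0<\tau_k\le 2s_k^2/n .
\end{equation}
We call $\tau_k=2s_k^2/n$ the \emph{full step}. By Lemma~\ref{lem:basic}(ii) below, it returns the posterior mean squared residual per coordinate. It is thus exact EM with hidden variable $W$, and for $b=0$ it is the usual exact EM algorithm.

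\subsection{Heat Flow}
The densities satisfy $\partial_sp_s=\frac12\Delta p_s$. Put
\[
v_s=\nabla\log p_s,\qquad S_s=\nabla^2\log p_s,\qquad
\psi_s=\frac{\Delta p_s}{p_s}=\tr S_s+\|v_s\|^2,
\]
and let $R_s(y)=\E[\|W-y\|^2\mid Y_s=y]$. Differentiating the Gaussian kernel gives Tweedie's formulas
\begin{equation}\label{eq:tweedie}
v_s=\frac{\E[W-y\mid Y_s=y]}{s},\qquad
S_s=\frac{\operatorname{Cov}(W\mid Y_s=y)}{s^2}-\frac{\Id}{s},\qquad
\psi_s=\frac{R_s}{s^2}-\frac ns .
\end{equation}
The second one implies the Euclidean Li--Yau inequality \cite{LY},
\begin{equation}\label{eq:LY}
\psi_s\ge\|v_s\|^2-n/s .
\end{equation}
Further, define
\[
H(s)=-\int p_s\log p_s,\qquad I(s)=\int p_s\|v_s\|^2,\qquad J(s)=\int p_s\psi_s^2 .
\]
Note that $J(s)/4$ is the Fisher information about the parameter $s$.

\begin{lemma}[Regularity and Monotonicity]\label{lem:basic}
Let $\nu$ have finite second moment.
\begin{enumerate}
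\item[(i)] $K$ is continuously differentiable, with $K'(s)=-\frac12\int p_{s^*}\psi_s$. As functions of $\nu$, the values $K(s)$ and $K'(s)$ are $\mathcal W_2$-continuous, and $J(s)$ is lower semicontinuous.
\item[(ii)] The map $M(s)\coloneqq\frac1n\int p_{s^*}R_s=s-\frac{2s^2}{n}K'(s)$ is positive and non-decreasing. If $K'(\bar s)\ge0$, then $(0,\bar s]$ is invariant under \eqref{eq:iter}. If $K'(\bar s)\le0$, then $[\bar s,\infty)$ is invariant.
\item[(iii)] $J$ is positive, finite and non-increasing.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\partial_sR_s=\operatorname{Var}(\|W-y\|^2\mid Y_s=y)/(2s^2)\ge0$. Letting $s\to\infty$ shows that $R_s(y)\le\E\|W-y\|^2$. Jensen's inequality gives
\[
-\E\|W-y\|^2/(2s)\le\log p_s(y)+\tfrac n2\log(2\pi s)\le0 .
\]
Hence $|\log p_s|+|\psi_s|\le C(1+\|y\|^2)$, locally uniformly in $s$ and uniformly over measures with bounded second moment. This allows differentiation under the integral. Along a $\mathcal W_2$-convergent sequence of measures, $p_s$ and $\psi_s$ converge pointwise, and $(1+\|y\|^2)p_{s^*}$ converges in $L^1$ by Scheff\'e's lemma. Dominated convergence and Fatou's lemma give (i).

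The two expressions for $M$ agree by \eqref{eq:tweedie}, and the first is positive and non-decreasing. Since $s_{k+1}$ lies between $s_k$ and $M(s_k)$, (ii) follows.

By Cauchy--Schwarz, $J(s)\le\int(\Delta\phi_s)^2/\phi_s<\infty$ and $(\Delta p_{s+r})^2/p_{s+r}\le\phi_r*\big((\Delta p_s)^2/p_s\big)$. Integration gives $J(s+r)\le J(s)$. Finally, $J>0$ because no probability density on $\R^n$ is harmonic.
\end{proof}

If $\nu$ has compact support, then $p_s$ has Gaussian tails and all derivatives of $\log p_s$ grow at most polynomially, locally uniformly in $s$. This justifies the integrations by parts and the differentiations under the integral below. The formula for $H'$ in the next lemma is de Bruijn's identity \cite{Stam}, and the one for $I'$ is also classical, see \cite{Villani}.

\begin{lemma}[Heat Flow Identities]\label{lem:id}
Let $\nu$ have compact support. Put $\mathcal D=\frac12\Delta-\partial_s$,
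\[
\Gamma_s=\|S_s\|^2-2\langle v_s,S_sv_s\rangle,\qquad \beta(s)=\tfrac12\int p_s\psi_s\|v_s\|^2 .
\]
Then $\mathcal D\psi=-\partial_s\|v\|^2$ and $\mathcal D\|v\|^2=\Gamma$. Moreover,
\begin{gather*}
H'=\tfrac12I,\qquad I'=\beta-J,\qquad \beta'=\tfrac12\int p\,\psi\,(\Gamma-\psi^2),\\
\int p\,\Gamma=J+\beta,\qquad \int p\,\|S\|^2=J-\beta .
\end{gather*}
\end{lemma}

\begin{proof}
From $\partial_s\log p=\psi/2$ we get $\partial_s\|v\|^2=\langle v,\nabla\psi\rangle$ and $\partial_s\psi=\frac12\Delta\psi+\langle v,\nabla\psi\rangle$. Also,
\[
\tfrac12\Delta\|v\|^2=\|S\|^2+\langle v,\nabla\tr S\rangle=\Gamma+\langle v,\nabla\psi\rangle .
\]
This proves the pointwise identities. Integration by parts gives $H'=-\frac12\int\Delta p\log p=\frac12I$ and
\[
\int p\langle v,\nabla\psi\rangle=-J,\qquad
\tfrac12\int p\,\Delta\|v\|^2=\beta,\qquad
\int p\langle v,Sv\rangle=\tfrac12\int\langle\nabla p,\nabla\|v\|^2\rangle=-\beta .
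\]
The formulas for $I'$, $\int p\,\Gamma$ and $\int p\|S\|^2$ follow. Finally,
\[
\beta'=\tfrac12\int\Delta p\,\big(\tfrac12\Delta+\partial_s\big)\|v\|^2
=\tfrac12\int p\,\psi\,\big(\Gamma+2\langle v,\nabla\psi\rangle\big),
\]
and $2\int p\,\psi\langle v,\nabla\psi\rangle=\int\langle\nabla p,\nabla\psi^2\rangle=-\int p\,\psi^3$.
\end{proof}

\section{Convergence Analysis for the Additive Variance}\label{sec:conv}

We use two assumptions.
\begin{itemize}
\item[\textbf{(A1)}] (\emph{Second moment}) $\E\|Z\|^2<\infty$.
\item[\textbf{(A2)}] (\emph{Block size}) The coordinates of $Z$ split into independent blocks of size at most $m$.
\end{itemize}
Assumption (A2) always holds with $m=n$. If $b=0$, rotation invariance allows the splitting to be taken in any orthonormal basis.

\begin{theorem}[Prior-Free Convergence]\label{thm:conv}
There is an absolute constant $c>0$ with the following property. Let (A1) and (A2) hold, and let $s_0>0$ satisfy
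\[
1-\frac2m\le\frac{s_0}{s^*}\le1+\frac{c}{m^3}.
\]
Put $T_k=\sum_{j<k}\tau_j$ and $J_0=J(\max\{s_0,s^*\})>0$. Then the iterates \eqref{eq:iter} are monotone, stay between $s_0$ and $s^*$, and satisfy
\[
|s_k-s^*|\le e^{-J_0T_k/16}\,|s_0-s^*| .
\]
If $s_0\le s^*$, then also $K(s_k)\le(s^*-s_0)^2/T_k$ for $k\ge1$.
\end{theorem}

For $m\le2$, the lower restriction on $s_0$ is void. For the full step we have $T_k\ge2k\min\{s_0,s^*\}^2/n$, so the convergence is linear. The bound on $K(s_k)$ does not involve the prior at all.

\subsection{Starting Below the True Variance}

\begin{theorem}[Star-Convexity]\label{thm:star}
Let $\nu$ be a probability measure on $\R^n$ with finite second moment. If $0<s<s^*$ and $s\ge(1-2/n)s^*$, then
\begin{equation}\label{eq:star}
-K'(s)\ \ge\ \frac{K(s)}{s^*-s}+\frac{s^*-s}{16}\,J(s^*).
\end{equation}
In particular, \eqref{eq:intro} holds for $n\le2$.
\end{theorem}

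The proof compares the squared norms of the wrong score $v_s$ and the true score $v_{s^*}$ under $p_{s^*}$. We test $v_s$ against the total heat flux between the two times. To control this flux, we write $p_{s^*}$ as an average of the functions $\partial_r(rp_{s+r})$, which are positive by the Li--Yau inequality.

\begin{proof}
By Lemma~\ref{lem:basic}(i), we may assume that $\nu$ has compact support. Put $t=s^*-s$.

\medskip\noindent\textbf{Reduction.} Since $\psi_s=\operatorname{div}v_s+\|v_s\|^2$, integration by parts gives
\begin{equation}\label{eq:red}
-2K'(s)=\int p_{s^*}\big(\|v_s\|^2-\langle v_{s^*},v_s\rangle\big)
\ge\frac12\int p_{s^*}\|v_s\|^2-\frac12I(s^*).
\end{equation}
Let $A=\int_0^t\nabla p_{s+r}\dd r$ and $\bar I=\int_0^tI(s+r)\dd r$. Expanding $\|v_s-A/(tp_{s^*})\|^2\ge0$, we obtain
\begin{equation}\label{eq:test}
\int p_{s^*}\|v_s\|^2\ge\frac2t\int\langle A,v_s\rangle-\frac1t\int\frac{\|A\|^2}{t\,p_{s^*}} .
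\end{equation}

\medskip\noindent\textbf{The linear term.} The heat equation gives $\operatorname{div}A=2(p_{s^*}-p_s)$. By de Bruijn's identity,
\begin{equation}\label{eq:lin}
\int\langle A,v_s\rangle=2\int(p_s-p_{s^*})\log p_s
=2\big(H(s^*)-H(s)+K(s)\big)=\bar I+2K(s).
\end{equation}

\medskip\noindent\textbf{The quadratic term.} For $0<r<t$, let $\lambda_r=1+\frac r2\psi_{s+r}$. Our assumption on $s$ gives
\[
\frac{nr}{2(s+r)}<\frac{nt}{2s^*}\le1 .
\]
Hence \eqref{eq:LY} yields
\begin{equation}\label{eq:pos}
\lambda_r>\tfrac r2\|v_{s+r}\|^2\ge0 .
\end{equation}
This is the only place where the dimension enters. Since $p_{s+r}\lambda_r=\partial_r(rp_{s+r})$, we have $\int_0^tp_{s+r}\lambda_r\dd r=tp_{s^*}$. Cauchy--Schwarz in $r$ therefore gives, at every $y$,
\begin{equation}\label{eq:CS}
\frac{\|A\|^2}{t\,p_{s^*}}\le\int_0^tp_{s+r}\frac{\|v_{s+r}\|^2}{\lambda_r}\dd r .
\end{equation}
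Next we use $\frac1{1+x}=1-x+\frac{x^2}{1+x}$ and \eqref{eq:pos}. At time $s+r$,
\[
\frac{\|v\|^2}{\lambda_r}
=\|v\|^2-\frac r2\psi\|v\|^2+\frac{r^2\psi^2}{4}\,\frac{\|v\|^2}{\lambda_r}
\le\|v\|^2-\frac r2\psi\|v\|^2+\frac r2\psi^2 .
\]
By Lemma~\ref{lem:id}, the integral of the right-hand side against $p_{s+r}$ is
\[
I-r\beta+\tfrac r2J=I-rI'-\tfrac r2J,
\]
evaluated at $s+r$. We have $\int_0^trI'(s+r)\dd r=tI(s^*)-\bar I$ and $J(s+r)\ge J(s^*)$. Thus \eqref{eq:CS} implies
\begin{equation}\label{eq:quad}
\int\frac{\|A\|^2}{t\,p_{s^*}}\le2\bar I-tI(s^*)-\frac{t^2}{4}J(s^*).
\end{equation}

\medskip\noindent\textbf{Conclusion.} When \eqref{eq:lin} and \eqref{eq:quad} are inserted into \eqref{eq:test}, the terms $\bar I$ cancel, and
\[
\int p_{s^*}\|v_s\|^2\ge I(s^*)+\frac4tK(s)+\frac t4J(s^*).
\]
Together with \eqref{eq:red}, this is \eqref{eq:star}.
\end{proof}

\subsection{Starting Above the True Variance}

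The quantity $J(s^*)$ can be arbitrarily small as the prior varies. To obtain a prior-free radius, we must therefore bound every error term by a multiple of $J$ itself. The next lemma provides such bounds. Its first two estimates are of a type familiar from fourth-order parabolic equations, cf.\ \cite{JM}. In this subsection, $C$ denotes absolute constants.

\begin{lemma}[Bounds Relative to $J$]\label{lem:rel}
Let $\nu$ have compact support and let $1\le t\le2$. Then
\[
\int p_t\|S_t\|^2\le4nJ(t),\qquad
\int p_t\|v_t\|^4\le9n^2J(t),\qquad
\int_{\{\psi_t>4n\}}p_t\psi_t^3\le CJ(t).
\]
\end{lemma}

\begin{proof}
Denote the first two integrals by $E_1$ and $E_2$. From $\|v\|^2=\psi-\tr S$ we get $\sqrt{E_2}\le\sqrt J+\sqrt{nE_1}$. By Lemma~\ref{lem:id} and Cauchy--Schwarz,
\[
E_1=J-\beta\le J+\tfrac12\sqrt{JE_2}\le\tfrac32J+\tfrac12\sqrt{nJE_1}
\le\tfrac32J+\tfrac n8J+\tfrac12E_1 .
\]
Hence $E_1\le4nJ$ and $E_2\le(1+2n)^2J\le9n^2J$.

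On $\{\psi_t>4n\}$, Jensen's inequality and \eqref{eq:tweedie} give
\[
\frac{p_{2t}}{p_t}=2^{-n/2}\,\E\big[e^{\|W-y\|^2/(4t)}\bigm|Y_t=y\big]
\ge2^{-n/2}e^{\psi_t/4}\ge e^{\psi_t/8}.
\]
Since $x^3\le C(e^{x/16}-1)^2$ for $x\ge0$, the third integral is at most $C\|\sqrt{p_{2t}}-\sqrt{p_t}\|_{L^2}^2$. For $r\ge t$, we have $\|\partial_r\sqrt{p_r}\|_{L^2}=\frac14\sqrt{J(r)}\le\frac14\sqrt{J(t)}$. Integrating over $r\in[t,2t]$ finishes the proof.
\end{proof}

\begin{proposition}[Growth Above $s^*$]\label{prop:above}
There is an absolute constant $c\in(0,1]$ such that, for every $\nu$ on $\R^n$ with finite second moment,
\[
K'(s)\ge\frac{s-s^*}{8}\,J(s)\qquad\text{for } s^*<s\le(1+c/n^3)s^* .
\]
\end{proposition}

\begin{proof}
By scaling and Lemma~\ref{lem:basic}(i), we may assume that $s^*=1$ and that $\nu$ has compact support. Write $s=1+2h$, so that $2h\le c/n^3\le1/n$. As in semigroup interpolation \cite{BGL}, we move the two times towards each other. For $r\in[0,h]$, put $\sigma=1+r$, $t=s-r$ and
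\[
\Phi(r)=\int p_\sigma\psi_t+\frac r2\int\Delta p_\sigma\,\|v_t\|^2-r\beta(t).
\]
Then $\Phi(0)=-2K'(s)$. At $r=h$ we have $\sigma=t$, and so $\Phi(h)=0$.

For a smooth family $f_t$ whose derivatives grow polynomially, $\frac{\mathrm d}{\mathrm dr}\int p_\sigma f_t=\int p_\sigma\mathcal Df_t$. The same holds with $\Delta p_\sigma$ in place of $p_\sigma$. Lemma~\ref{lem:id} then gives
\begin{align}
\Phi'(r)&=\int\big(p_\sigma+\tfrac r2\Delta p_\sigma\big)\Gamma_t-\beta(t)+r\beta'(t)\notag\\
&=J(t)+\int\big(p_\sigma-p_t+\tfrac r2\Delta p_\sigma\big)\Gamma_t
+\frac r2\int p_t\psi_t(\Gamma_t-\psi_t^2).\label{eq:Phi}
\end{align}

Let $N=n+\max\{\psi_t,0\}$. By \eqref{eq:tweedie}, each of $R_t$, $|\psi_t|$, $\|v_t\|^2$ and $\|S_t\|$ is at most $5N$. For $1\le t'\le t$, we have $\phi_{t'}\le(1+1/n)^{n/2}\phi_t\le2\phi_t$ and $|\Delta\phi_{t'}(x)|\le(\|x\|^2+n)\phi_{t'}(x)$. It follows that
\[
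|\Delta p_{t'}|\le2(R_t+n)p_t\le CNp_t .
\]
By the heat equation, $|p_\sigma-p_t+\frac r2\Delta p_\sigma|\le ChNp_t$. Since $|\Gamma|\le2\|S\|^2+\|v\|^4$, identity \eqref{eq:Phi} yields
\[
|\Phi'(r)-J(t)|\le Ch\int p_t\,N\big(\|S_t\|^2+\|v_t\|^4+\psi_t^2\big).
\]
On $\{\psi_t\le4n\}$ we have $N\le5n$. On the complement, the integrand is at most $Cp_t\psi_t^3$. By Lemma~\ref{lem:rel}, the right-hand side is therefore at most $Chn^3J(t)$. If $c$ is small enough, then $\Phi'(r)\ge J(t)/2\ge J(s)/2$. Integrating over $[0,h]$ gives $2K'(s)\ge hJ(s)/2$.
\end{proof}

\subsection{Convergence of the Iteration}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
The vector $W$ has a finite second moment and the same independent blocks as $Z$. Thus $K$ is a sum over the blocks. So is $J$, because $\psi_s$ is a sum of independent centered terms under $p_s$. Hence the inequalities of Theorem~\ref{thm:star} and Proposition~\ref{prop:above} hold on the ranges obtained by replacing $n$ with $m$. In particular,
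\[
K'(s)\,(s-s^*)\ge\frac{J_0}{16}(s-s^*)^2\qquad\text{for $s$ between $s_0$ and $s^*$.}
\]
Since $K'(s^*)=0$, the iterates never cross $s^*$, by Lemma~\ref{lem:basic}(ii). By induction, they are monotone and satisfy $|s_{k+1}-s^*|\le(1-\tau_kJ_0/16)|s_k-s^*|$.

If $s_0<s^*$, then $K(s_j)$ is non-increasing in $j$. For $j<k$, inequality \eqref{eq:star} gives $s_{j+1}-s_j\ge\tau_jK(s_k)/(s^*-s_0)$. Summing over $j$ proves the last claim.
\end{proof}

\begin{remark}[Approximate E-Step]
Let $b=0$ and $m\le2$. Suppose that a sampler, for instance a flow matching model, returns laws $\widehat P_{s,y}$ for the signal with
\[
\E_{y\sim p_{s^*}}\mathcal W_2^2\big(\widehat P_{s,y},P_{Z|Y_s=y}\big)\le n\epsilon^2 .
\]
This accuracy is assumed on the true measurements, not on simulated ones. Let $\widehat M(s)$ be the resulting mean squared residual per coordinate. By the triangle inequality, $|\widehat M^{1/2}-M^{1/2}|\le\epsilon$. Starting from $0<a_0\le a^*$, update
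\[
a_{k+1}=\max\big\{a_k,\ \widehat M(a_k^2)^{1/2}-\epsilon\big\}.
\]
Then $a_k\le a^*$ for all $k$, and \eqref{eq:star} gives
\[
a_{k+1}-a_k\ge\frac{M(a_k^2)-a_k^2}{2a^*}-2\epsilon\ge\frac{a_0^4\,K(a_k^2)}{n(a^*)^3}-2\epsilon .
\]
Summation yields $K(a_k^2)/n\le(a^*/a_0)^4\,(1/k+2\epsilon/a^*)$, again independently of the prior.
\end{remark}

\section{Counterexamples for the Mixed Noise Model}\label{sec:counter}

\subsection{Additive Variance in Dimension Three and Higher}

Our examples for $\nu$ are finite mixtures of centered isotropic Gaussians. A stopping argument in the spirit of Skorokhod embedding \cite{Obloj} shows that they occur for every value of $b$.

\begin{lemma}[Realization]\label{lem:real}
For every $b\ge0$, each finite mixture of laws $\mathcal N(0,\sigma\Id)$ with $\sigma\ge0$ is the law of $W$ for some signal satisfying (A1).
\end{lemma}

\begin{proof}
For $b=0$, take $Z=W$. Let $b>0$. By taking products and mixtures, it suffices to realize $\mathcal N(0,\sigma)$ on $\R$. For a Brownian motion $B$ started at $0$, let
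\[
T=\inf\{t\ge0:\ t+b^2B_t^2\ge\sigma\}\le\sigma,\qquad Z=B_T .
\]
By continuity, $\sigma-T=b^2Z^2$, so $Z$ is bounded. By the strong Markov property, the conditional law of $B_\sigma$ given $Z$ is $\mathcal N(Z,b^2Z^2)$. Hence $Z(1+bG)$ has the law of $B_\sigma$.
\end{proof}

\begin{theorem}[Failure in Higher Dimensions]\label{thm:add}
Let $b\ge0$ and $s^*>0$.
\begin{enumerate}
\item[(i)] For every $n\ge3$, there are a signal satisfying (A1) and $\bar s\in(0,s^*)$ such that $K'>0$ on $(0,\bar s]$. From any $s_0\le\bar s$, the iterates \eqref{eq:iter} decrease. With the full step, they converge to $0$.
\item[(ii)] For every $n\ge180^2$, there is a signal satisfying (A1) such that the iterates \eqref{eq:iter} stay bounded away from $s^*$ whenever $|s_0/s^*-1|\ge45/\sqrt n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By scaling, let $s^*=1$. By Lemma~\ref{lem:real}, it suffices to specify $\nu$.

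(i) Take the spike-and-slab law $\nu=\frac12\delta_0+\frac12\mathcal N(0,4\Id)$. Put
\[
g_s(y)=\frac{\|y\|^2}{s^2}-\frac ns,\qquad \pi_s=\frac{\phi_s}{\phi_s+\phi_{s+4}} .
\]
Then $\psi_s=g_{s+4}+\pi_s(g_s-g_{s+4})$. Since $\int\|y\|^2p_1=3n$, we have $\int p_1g_{s+4}\to-n/16$ as $s\to0$. For $s\le1$,
\[
\pi_s\le\Big(\frac{\phi_s}{\phi_{s+4}}\Big)^{1/4}\le(5/s)^{n/8}e^{-\|y\|^2/(16s)},
\qquad |g_s-g_{s+4}|\le\frac{\|y\|^2}{s^2}+\frac ns .
\]
Using $p_1\le1$ and substituting $y=\sqrt s\,x$, we find
\[
\int p_1\pi_s|g_s-g_{s+4}|\le C_n\,s^{3n/8-1},
\]
which tends to $0$ because $n\ge3$. Hence $K'(s)\to n/32>0$, and $\bar s$ exists. A positive limit of the full-step iterates would be a zero of $K'$ in $(0,\bar s]$, so the limit is $0$.

(ii) Let $h=45/\sqrt n\le1/4$ and
\[
\nu=\sum_{j=0}^2\alpha_j\,\mathcal N(0,jh\,\Id),\qquad (\alpha_0,\alpha_1,\alpha_2)=\tfrac1{128}(1,126,1).
\]
First let $s=1\pm h$. Two of the three Gaussian components of $p_1$ are also components of $p_s$. The remaining one has weight $1/128$. Its divergence from the component $\phi_{1+h}$ of $p_s$ is $\frac n2(x-\log(1+x))$ with $|x|\le h$, which is at most $nh^2/2$. By convexity of $\KL$ in its first argument, and since all weights are at least $1/128$,
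\[
K(1\pm h)\le\log128+nh^2/256<13 .
\]
Now let $s=1\pm h/2$. The variances $\sigma$ of the components of $p_1$ and $\sigma'$ of those of $p_s$ satisfy $|\sigma-\sigma'|\ge h/2$ and $\sigma+\sigma'\le4$. Thus
\[
\int\sqrt{\phi_\sigma\phi_{\sigma'}}
=\Big(1-\frac{(\sigma-\sigma')^2}{(\sigma+\sigma')^2}\Big)^{n/4}\le e^{-nh^2/256}.
\]
Jensen's inequality and $(\sum_j\sqrt{\alpha_j})^2\le3$ give
\[
K(1\pm h/2)\ge-2\log\int\sqrt{p_1p_s}\ge nh^2/128-2\log3>13 .
\]
So there are $s_-\in(1-h,1-h/2)$ with $K'(s_-)>0$ and $s_+\in(1+h/2,1+h)$ with $K'(s_+)<0$. By Lemma~\ref{lem:basic}(ii), the intervals $(0,s_-]$ and $[s_+,\infty)$ are invariant.
\end{proof}

\subsection{Unknown Multiplicative Variance}\label{sec:mult}

From now on, both parameters are learned. Every local minimizer of $\mathcal K$ is a fixed point of gradient EM.

\begin{theorem}[No Prior-Free Basin]\label{thm:mult}
Let $n\ge1$, $\theta^*\in(0,\infty)^2$, $\varepsilon>0$ and $N\in\mathbb N$. There is a bounded signal such that $\theta^*$ is the only zero of $\mathcal K$, but within distance $\varepsilon$ of $\theta^*$ there are at least $N$ local minimizers of $\mathcal K$ with $b<b^*$ and at least $N$ with $b>b^*$.
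\end{theorem}

The logarithm of the signal's modulus will have an oscillating density. The next lemma shows that, at high frequency, a small change of $b$ only shifts the phase of this oscillation. Here $G$ is a scalar standard Gaussian.

\begin{lemma}[Phase Rotation]\label{lem:phase}
Let $\mu_\xi(b)=\E|1+bG|^{i\xi}$ and $b^*>0$. Then $\mu_\xi(b^*)\ne0$ for large $\xi$, and for every $x\in\R$,
\[
\mu_\xi(b^*e^{x/\xi})/\mu_\xi(b^*)\to e^{ix}\qquad\text{as }\xi\to\infty .
\]
\end{lemma}

\begin{proof}
We have $\mu_\xi(b)=b^{i\xi}\kappa(1/b)$ with $\kappa(u)=\E|u+G|^{i\xi}$. The function $\E|u+\sqrt tG|^{i\xi}=t^{i\xi/2}\kappa(u/\sqrt t)$ solves the heat equation, so $\kappa''+u\kappa'=i\xi\kappa$. Moreover, $\kappa$ is even, and $\kappa(0)=\E|G|^{i\xi}\ne0$ because the Gamma function has no zeros.

Put $f(u)=e^{u^2/4}\kappa(u)/\kappa(0)$ and $\omega=\sqrt\xi\,e^{i\pi/4}$. Then $f''=(\omega^2+\frac12+\frac{u^2}4)f$, with $f(0)=1$ and $f'(0)=0$. Therefore
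\[
f(u)=\cosh(\omega u)+\int_0^u\frac{\sinh(\omega(u-w))}{\omega}\Big(\frac12+\frac{w^2}{4}\Big)f(w)\dd w .
\]
By Gronwall's inequality, $e^{-\omega u}f(u)$ is bounded on bounded subsets of $[0,\infty)$, uniformly in $\xi\ge1$. Inserting this bound into the integral gives
\[
e^{-\omega u}f(u)=\tfrac12\big(1+e^{-2\omega u}\big)+O(\xi^{-1/2})\to\tfrac12,
\]
locally uniformly in $u>0$. In particular, $\mu_\xi(b^*)\neq0$ for large $\xi$. For $b=b^*e^{x/\xi}$, we have $\omega(1/b-1/b^*)=O(\xi^{-1/2})$, and so $\kappa(1/b)/\kappa(1/b^*)\to1$. Finally, $(b/b^*)^{i\xi}=e^{ix}$.
\end{proof}

\begin{lemma}[Stability of the Divergence]\label{lem:stab}
Let $n=1$ and let $\Theta\subset(0,\infty)^2$ be compact with $\theta^*\in\Theta$.
\begin{enumerate}
\item[(i)] The integral $\int p_{Y_{\theta^*}}\log^2(p_{Y_{\theta^*}}/p_{Y_\theta})$ is bounded uniformly over all signals and all $\theta\in\Theta$.
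\item[(ii)] Let $p,p',q,q'$ be probability densities with $\int p\log^2(p/p')\le C$ and $\int q\log^2(q/q')\le C$. Then, for all $T>0$,
\[
|\KL(p\,\|\,p')-\KL(q\,\|\,q')|\le2C/T+e^T\big(\|p-q\|_{L^1}+\|p'-q'\|_{L^1}\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Under $\theta^*$, let $\ell$ and $\Lambda$ be the log-likelihood ratios of $\theta^*$ to $\theta$ based on $Y$ and on $(Z,Y)$, respectively. The ratio of the two conditional variances given $Z$ is bounded above and below, uniformly in $Z$ and $\theta$. Hence $\E\Lambda^2$ is uniformly bounded. From $e^{-\ell}=\E[e^{-\Lambda}\mid Y]$ we get $\ell\le\E[\Lambda\mid Y]$. Thus the positive and negative parts of $\ell$ satisfy $\E\ell_+^2\le\E\Lambda^2$ and $\E\ell_-^2\le2\E e^{-\ell}=2$.

(ii) Clip the logarithm in $x\log(x/x')$ to $[-T,T]$. This changes each divergence by at most $C/T$, and the clipped function is $e^T$-Lipschitz in each of $x$ and $x'$.
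\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mult}]
Let first $n=1$. We describe $\theta$ by $(s,b)$. Define the periodic functions
\[
\rho_b(u)=\E\big[1+\tfrac12\cos\big(\xi(u-\log|1+bG|)\big)\big]
=1+\tfrac12\operatorname{Re}\big(e^{i\xi u}\,\overline{\mu_\xi(b)}\big)\in\big[\tfrac12,\tfrac32\big].
\]
Let $k(b)$ be the mean of $\rho_{b^*}\log(\rho_{b^*}/\rho_b)$ over one period. For $x,x'\in[\frac12,\frac32]$, the quantity $x\log(x/x')-x+x'$ lies between $\frac13(x-x')^2$ and $(x-x')^2$. Therefore
\[
\tfrac1{24}|\mu_\xi(b)-\mu_\xi(b^*)|^2\le k(b)\le\tfrac18|\mu_\xi(b)-\mu_\xi(b^*)|^2 .
\]
Put $b_l=b^*e^{\pi l/\xi}$. By Lemma~\ref{lem:phase}, $\mu_\xi(b_l)/\mu_\xi(b^*)\to(-1)^l$. We can thus fix $\xi$ large and $\delta\in(0,s^*)$ small such that, for $1\le|j|\le N$,
\begin{equation}\label{eq:wells}
k(b_{2j})<\min\{k(b_{2j-1}),k(b_{2j+1})\}
\end{equation}
and the rectangles $\Theta_j=\{|s-s^*|\le\delta,\ b_{2j-1}\le b\le b_{2j+1}\}$ lie within distance $\varepsilon$ of $\theta^*$. Let $\Theta$ be the union of these rectangles and $\{\theta^*\}$.

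\medskip\noindent\textbf{The signal.} Let $L$ be a large multiple of $2\pi/\xi$, and let $U$ have density $L^{-1}(1+\frac12\cos\xi u)$ on $[L,2L]$. Let $Z$ equal $0$, $e^U$ or $-e^U$ with probabilities $\frac12,\frac14,\frac14$.

We compare $p_{Y_\theta}$ with the density $q_\theta$ of the equal mixture of two laws. The first is $\mathcal N(0,s)$ conditioned on $(-e^L,e^L)$. The second is the law of $\pm e^V$, with a fair sign, where $V$ has density $L^{-1}\rho_b$ on $[L,2L]$. As $L\to\infty$, the following hold uniformly on $\Theta$.
\begin{itemize}
\item The conditioning changes $\mathcal N(0,s)$ by $o(1)$ in total variation.
\item Uniformly in $|z|\ge e^L$, the laws $\mathcal N(z,s+b^2z^2)$ and $\mathcal N(z,b^2z^2)$ differ by $o(1)$ in total variation.
\item The densities of $U+\log|1+bG|$ and $V$ differ in $L^1$ by at most $3L^{-1}\E\big|\log|1+bG|\big|=o(1)$. Indeed, for fixed $G$, the two integrands differ only by a shift of the window $[L,2L]$.
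\end{itemize}
Hence $\sup_\Theta\|p_{Y_\theta}-q_\theta\|_{L^1}\to0$.

The two parts of $q_\theta$ live on disjoint sets that do not depend on $\theta$. On the first, $|\log(q_{\theta^*}/q_\theta)|\le C(1+y^2)$, and on the second it is at most $\log3$. Lemma~\ref{lem:stab} therefore applies. Letting $L\to\infty$ and then $T\to\infty$, we obtain, uniformly on $\Theta$,
\[
\mathcal K(\theta)\to\tfrac12\KL(\phi_{s^*}\,\|\,\phi_s)+\tfrac12k(b).
\]
By \eqref{eq:wells}, the minimum of the limit over $\Theta_j$ is strictly smaller than its minimum over the boundary of $\Theta_j$. For large $L$, the same holds for the continuous function $\mathcal K$. So $\mathcal K$ has a local minimizer in the interior of each $\Theta_j$.

\medskip\noindent\textbf{Identifiability.} The law of $Y_\theta$ determines
\[
\E Y_\theta^2=s+b^2\,\E Z^2\qquad\text{and}\qquad
\lim_{u\to\infty}2u^{-2}\log\E e^{uY_\theta}=s+b^2\operatorname{ess\,sup}Z^2 .
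\]
Since $Z^2$ is not constant, it determines $\theta$. Thus $\theta^*$ is the only zero of $\mathcal K$.

For $n>1$, append zero coordinates to $Z$. This adds $n-1$ copies of the one-dimensional divergence $\KL(\phi_{s^*}\,\|\,\phi_s)$ to $\mathcal K$ and to its limit, and the argument is unchanged.
\end{proof}

\begin{remark}[Smooth Priors]
The failures of convergence persist under the assumptions of \cite[Section~4]{H25}, where $F$ is bounded with bounded gradient and $\log p_X$ is Lipschitz. Let $X$ be a scalar Laplace variable. Every finitely supported law is the image of $X$ under a step function. By mollification, the signals with smooth $F$ of the required kind are therefore $\mathcal W_2$-dense. By Lemma~\ref{lem:basic}(i), the signs of $K'$ at $\bar s$ and $s_\pm$ survive a small perturbation, and so do the invariant intervals. The local minimizers in Theorem~\ref{thm:mult} survive by Lemma~\ref{lem:stab}, since $z\mapsto\mathcal N(z,s+b^2z^2)$ is Lipschitz in total variation, uniformly on $\Theta$.
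\end{remark}

\section{Conclusions}

The two parameters of the mixed noise model behave differently. For known $b$, the additive variance has a prior-free basin of attraction in every dimension, and this basin contains all underestimates exactly when $n\le2$. Once $b$ is learned too, any radius of convergence must depend on the prior. The counterexamples describe the worst case: $\bar s/s^*$ is very small for $n=3$, and the signal in Theorem~\ref{thm:mult} has a very large dynamic range.

Two questions remain open. First, we do not know whether every \emph{overestimate} works for $n\le2$, since Proposition~\ref{prop:above} covers only a fixed relative neighborhood of $s^*$. This is of practical interest, because \cite{H24} initializes from above so that the simulated measurements cover the observed ones. Second, the optimal relative width for large $n$ is not determined. It lies between $2/n$ and $45/\sqrt n$ below $s^*$, and between $c/n^3$ and $45/\sqrt n$ above.

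\end{document}
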